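# The limits of tree dependent sampling by reordering

Claude

*Autonomous unpublished manuscript*

### A counterexample, a criterion on the tree and a sharp jitter threshold

**Abstract.** Copula-based aggregation trees are simulated by reordering samples. Derendinger gave numerical evidence that the reordered samples approximate the tree dependent distribution, and proved this for a modified algorithm with three discrete risks and absolutely continuous copulas. We determine how far such a result extends when the copulas are arbitrary.

The reordering algorithm is consistent for all models with continuous node distributions on a given tree if and only if no node has two branching children. On every other tree we construct a model, with smooth marginals and singular copulas, in which two risks should be independent. Their empirical copula nevertheless visits each neighbourhood of each copula with probability bounded away from zero. The modified algorithm also fails, already for four risks. Noise added to the subtotals before sorting removes the failure. For marginals with a moment of order above two, noise exceeding $n^{-1/2}$ by suitable, arbitrarily slowly growing factors gives consistency for all trees and all copulas. Noise of order $n^{-1/2}$ does not.

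## 1 Introduction

What does a reordered sample say about two risks in different branches of an aggregation tree? The model prescribes the marginals and, at each branching node, a copula for the subtotals of the children. This fixes the law of the total but leaves room for many joint laws, called *mildly tree dependent*. A conditional independence assumption selects one of them, the *tree dependent* distribution. A user who allocates capital from the simulated scenarios needs to know whether this is the law being simulated.

**Example 1.1.** An insurer writes two lines of business in two countries, and $X_{i,j}$ is the loss of line $i$ in country $j$. The tree first forms $X_1=X_{1,1}+X_{1,2}$ and $X_2=X_{2,1}+X_{2,2}$, and then links these subtotals. We call it the *four-leaf tree*. In the model of Section 3, the total $X_{1,1}+X_{2,1}$ of the first country is $\mathcal N(0,2)$ under tree dependence. However large the sample, there is a non-vanishing probability that its simulated law is close to $\mathcal N(0,4)$. The same is true for the point mass at $0$. All the while, every subtotal in the tree is approximated at rate $n^{-1/2}$.

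The reordering algorithm is due to Arbenz, Hummel and Mainik [2], building on Iman and Conover [7]. Convergence of the subtotals for absolutely continuous copulas is established in [2] and by Mainik [8]. Côté and Genest [5] treat inference and simulation under the conditional independence assumption. Tibiletti, Farinelli and Dal Moro [13] recently used a variant of the algorithm to simulate all leaves jointly.

The closest work is Derendinger's thesis [6]. It introduces a modified algorithm, whose cost is exponential in the number of levels. For this algorithm it proves almost sure convergence to the tree dependent law, given three discrete risks and absolutely continuous copulas. It leaves open the extension to general marginals and to the original algorithm. We know of no published counterexample with continuous subtotals, and of no reordering method proved consistent for the joint law under arbitrary copulas.

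We answer two questions. Convergence is always meant in probability.

The first is on which trees reordering can be trusted whatever the copulas. Call a tree a *caterpillar* if no node has two branching children. For continuous node distributions, the original algorithm is always consistent exactly on caterpillars. The modified algorithm is also consistent there, and fails on the four-leaf tree. The three-leaf tree of [6] is thus too small to reveal the problem.

The second is how much the algorithm must change to work on every tree. It suffices to perturb the subtotals before sorting. For marginals with a moment of order above two, $n^{-1/2}$ is the exact threshold for the size of the perturbation.

Several ideas are borrowed. Conditionally independent gluing is known to be discontinuous under weak convergence, because shuffles of Min are dense [10]; see Ansari and Fuchs [1]. Our point is that, in one fixed model, the sampling error of the algorithm generates all these shuffles by itself. Smoothing or coarsening a sample to recover conditional laws appears in Pflug and Pichler [11] and Backhoff et al. [3]. Auxiliary result 4 uses the link between entropy and transport found by Marton [9].

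**Organisation of the paper.** Section 2 introduces the model and the algorithms. Section 3 contains the counterexample and the criterion on the tree. Section 4 treats the perturbed algorithm, and Section 5 concludes.

## 2 Hierarchical risk aggregation and sample reordering

### 2.1 The aggregation tree model

Let $\tau$ be a finite tree with root $\varnothing$. Each branching node $I$ has $N_I\ge2$ children $(I,1),\dots,(I,N_I)$. A *model* assigns a distribution function $F_I$ to each leaf and a copula $C_I$ to each branching node. Write $Q_I$ for the quantile function of $F_I$. At a branching node, $F_I$ is defined recursively as the law of $\sum_i Q_{I,i}(U^i)$ with $\boldsymbol U\sim C_I$.

A *row* at $I$ is a real vector $x$ indexed by the leaves below $I$. Its *subtotal* $s(x)$ is the sum of its components. A joint law of the leaves is mildly tree dependent if it has the given marginals and the subtotals of the children of each $I$ have copula $C_I$. It is tree dependent if, in addition, the leaves below each branching node are independent of the other leaves given the subtotal of that node. The tree dependent law exists and is unique [2].

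Let $\mu_I$ be the tree dependent law of the row at $I$, and let $K_I(v)$ be its conditional law given $s(x)=Q_I(v)$. Conditional independence gives
$$\mu_I=\int K_{I,1}(u_1)\otimes\dots\otimes K_{I,N_I}(u_{N_I})\,dC_I(\boldsymbol u).\tag{2.1}$$

### 2.2 Definition of the algorithms

Fix a sample size $n$ and *jitter levels* $\varepsilon_J=\varepsilon_{J,n}\ge0$ for $J\ne\varnothing$, with $\varepsilon_J=0$ at the leaves. All random inputs below are independent.

**Algorithm 2.1 (Reordering step at $I$).** Each child $J$ supplies rows $\boldsymbol X_J^1,\dots,\boldsymbol X_J^n$.

1. Give row $k$ of child $J$ the *key* $T^k=s(\boldsymbol X_J^k)+\varepsilon_JZ^k$, with $Z^k$ uniform on $(0,1)$. Sort the rows by key, breaking ties at random. This yields the *sorted list* $x_J(1),\dots,x_J(n)$.
2. Draw $\boldsymbol U^1,\dots,\boldsymbol U^n\sim C_I$. Let $R^{k,i}$ be the rank of $U^{k,i}$ among $U^{1,i},\dots,U^{n,i}$.
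3. Return $\boldsymbol X_I^k=\big(x_{I,1}(R^{k,1}),\dots,x_{I,N_I}(R^{k,N_I})\big)$ for $k=1,\dots,n$.

We consider three algorithms. Each starts from i.i.d. samples at the leaves and works upwards.

- The *reordering algorithm* (RA) of [2] performs the step once at each branching node, with all $\varepsilon_J=0$.
- The *jittered reordering algorithm* (JRA) does the same with general $\varepsilon_J$.
- The *modified reordering algorithm* (MRA) of [6] has all $\varepsilon_J=0$. It produces each row at $I$ by a separate run of the step on fresh inputs, and keeps one uniformly chosen row of that run. Its rows are i.i.d.

In [6] the row kept is the one containing a fixed input row of the first child. This has the same law, because the inputs are i.i.d.

An algorithm is *consistent* for a model if the empirical distribution of its $n$ rows at the root converges weakly to $\mu_\varnothing$ in probability.

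### 2.3 Convergence of the subtotals

Attach to each row the *exact subtotal*
$$S_I^k=\sum_iQ_{I,i}(U^{k,i}),$$
computed from the copula point that produced the row. At a leaf put $S_I^k=X_I^k$. In all three algorithms $S_I^1,\dots,S_I^n$ are i.i.d. with law $F_I$.

Suppose that the leaves have finite means. With $\hat F_{I,n}$ the empirical distribution function of an i.i.d. $n$-sample from $F_I$, put
$$\delta_n=\max_I E\int|\hat F_{I,n}(t)-F_I(t)|\,dt .$$
The integrand has mean at most $\min\{2F_I(1-F_I),\sqrt{F_I(1-F_I)/n}\}$. Hence $\delta_n\to0$, and $\delta_n=O(n^{-1/2})$ if the leaves have a moment of order above two.

**Auxiliary result 1.** *Suppose that the leaves have finite means, and let $e_I=E|s(\boldsymbol X_I^k)-S_I^k|$. In all three algorithms $e_I=0$ at the leaves, and at branching nodes*
$$e_I\le\sum_{J\text{ child of }I}(e_J+2\varepsilon_J+2\delta_n).$$

*Proof.* By exchangeability we may average over $k$. Let $J=(I,i)$, and compare the following four lists in mean absolute difference:

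1. the subtotals $s(x_J(r))$;
2. the sorted keys;
3. the sorted values $S_J^k$;
4. the sorted values $Q_J(U^{k,i})$.

The first two differ by at most $\varepsilon_J$. Sorting does not increase $\ell^1$ distances, so the second and third differ by at most $e_J+\varepsilon_J$ in expectation. The difference between the last two equals the $L^1$ distance of their empirical distribution functions, whose mean is at most $2\delta_n$. Entry number $R^{k,i}$ of the last list is $Q_J(U^{k,i})$. Summing over $i$ gives the claim. $\square$

## 3 Tree dependent sampling and the shape of the tree

### 3.1 The counterexample

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\Pi$ for the independence copula.

**Theorem 3.1.** *Suppose that $\tau$ is not a caterpillar. There is a model on $\tau$ in which all $F_I$ are continuous, all leaves have smooth densities and moments of all orders, and two standard normal leaves $\ell_1,\ell_2$ are independent under $\mu_\varnothing$, such that the following holds. Let $H_n$ be the empirical distribution function of the pairs $(\Phi(X_{\ell_1}),\Phi(X_{\ell_2}))$ in the output.*

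*(a) For the RA, every bivariate copula $D$ and every $\eta>0$,*
$$\liminf_{n\to\infty}P\big[\|H_n-D\|_\infty<\eta\big]>0 .$$
*The same holds for the JRA along any sequence of sample sizes on which all $\varepsilon_J=O(n^{-1/2})$.*

*(b) If $\tau$ is the four-leaf tree, the MRA satisfies $\liminf_n\|EH_n-\Pi\|_\infty>0$.*

The idea is to concentrate a subtotal on well separated clusters of width $O(n^{-1/2})$. Sampling error can then dictate the order of the rows inside each cluster, and this error depends on the individual risks.

#### Defining the model

Choose a node $I$ with two branching children $J_1,J_2$, such that no node below $I$ has two branching children. Each $J_t$ then has a leaf child $\ell_t$, which we number as its first child.

Let $\xi_1,\xi_2,\dots$ be independent fair bits, let $Y$ be an independent standard normal variable, and put
$$S=\sum_{i\ge1}\xi_i\lambda_i,\qquad\lambda_i=4^{-i^2}.$$
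For $J\in\{J_1,J_2\}$, choose $C_J$ and the laws of the children of $J$ so that their subtotals are jointly distributed as
$$\Big(Y,\ \frac{S-Y}{N_J-1},\ \dots,\ \frac{S-Y}{N_J-1}\Big).$$
If one of these children branches, realise its law by splitting it into equal parts over its leaves, with comonotone copulas. Make all remaining leaves standard normal. Make all remaining copulas, including $C_I$, comonotone.

The subtotal at $J_t$ has the continuous law of $S$. Comonotone sums of continuous laws are continuous, so all node distributions are continuous. Each leaf is distributed as a positive multiple of $Y$ or of $S-Y$. Since $Y$ and $S$ are independent, (2.1) makes $X_{\ell_1}$ and $X_{\ell_2}$ independent.

The step at $I$ links $x_{J_1}(r)$ with $x_{J_2}(r)$ for every $r$. In the RA and the JRA, later steps only permute these pairs.

#### Preliminaries

It suffices to show that every admissible sequence of sample sizes has a subsequence along which the lower limit in question is positive. We pass to a subsequence with integers $j=j_n$ such that
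$$\sqrt n\,\lambda_j\to\infty,\qquad\sqrt n\,\lambda_{j+1}=O(1).\tag{3.1}$$
To find it, let $i_n$ be the largest index with $\sqrt n\lambda_{i_n}\ge1$. If $\sqrt n\lambda_{i_n}$ is unbounded, take $j=i_n$ on a subsequence where it diverges. Otherwise take $j=i_n-1$ and use $\lambda_{i-1}/\lambda_i\to\infty$. In both cases $j=O(\sqrt{\log n})$, so $m:=2^j=n^{o(1)}$.

The sum $\sum_{i\le j}\xi_i\lambda_i$ takes $m$ equally likely values $b_0<\dots<b_{m-1}$, with gaps of at least $\lambda_j/2$. It differs from $S$ by at most $2\lambda_{j+1}$. We call the index of its value the *cluster* of $S$.

Fix $J\in\{J_1,J_2\}$, with distinguished leaf $\ell$. For row $k$ at $J$, let $c^k$ be the cluster of $S_J^k$. Write $V^k=U^{k,1}$ and $R^k=R^{k,1}$ for the first coordinate and first rank of its copula point. The pairs $(c^k,V^k)$ are i.i.d., and their two components are independent and uniform.

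Let $T^k$ be the key of the row in the step at $I$, and let $\rho^k$ be the rank of that key. The normal leaf excludes ties almost surely. Put $W^k=\sqrt n\,(T^k-b_{c^k})$. By Auxiliary result 1 and (3.1), there is a constant $B$ with
$$E|W^k|\le B.\tag{3.2}$$

Let $\Omega_n$ be the event that no cluster holds more than $2n/m$ rows. Chebyshev's inequality gives $P[\Omega_n^c]\le m^2/n=o(1/m)$.

Finally, let $u_r=r/(n+1)$ and $G(r)=\sqrt n\,(x_\ell(r)-\Phi^{-1}(u_r))$. Then
$$W^k=G(R^k)+M^k,\tag{3.3}$$
where $(R^k,M^k,V^k,c^k)$ does not involve the sample of the leaf $\ell$. For the MRA, $G$ refers to the run that produced row $k$.

We use the classical limit theorem for quantile processes [14, Chapter 21]. On each compact subinterval of $(0,1)$, the process $u\mapsto G(\lceil nu\rceil)$ converges weakly, in the supremum norm, to a Brownian bridge divided by $\varphi(\Phi^{-1}(u))$. The limit has full support in the continuous functions on that interval.

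**Auxiliary result 2.** *Let $\theta^k=\frac mn\#\{l:c^l=c^k,\ W^l\le W^k\}$. For the RA, the MRA, and the JRA with all $\varepsilon_J=O(n^{-1/2})$,*
$$E\big|m\rho^k/n-c^k-\theta^k\big|\to0 .$$

*Proof.* Let $\tilde\rho^k$ be the rank of $(c^k,W^k)$ in lexicographic order. Suppose that $\rho$ and $\tilde\rho$ order rows $k$ and $l$ differently, and that $|W^k|\ge|W^l|$. Then $c^k\neq c^l$ and $\sqrt n\,|b_{c^k}-b_{c^l}|\le2|W^k|$. Hence
$$1\le|c^k-c^l|\le\frac{4|W^k|}{\sqrt n\,\lambda_j}.$$
On $\Omega_n$ there are therefore at most $\frac{2n}{m}\sum_k 8|W^k|/(\sqrt n\lambda_j)$ such pairs. The sum $\sum_k|\rho^k-\tilde\rho^k|$ is at most twice their number. By exchangeability, (3.1) and (3.2),
$$\frac mnE|\rho^k-\tilde\rho^k|\le\frac{32B}{\sqrt n\,\lambda_j}+mP[\Omega_n^c]\to0 .$$
Moreover $\tilde\rho^k=\#\{l:c^l<c^k\}+n\theta^k/m$. Given $c^k$, the first term is binomial, and its mean distance from $nc^k/m$ is at most $\sqrt n+1=o(n/m)$. $\square$

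The next result shows that an event concerning one leaf can impose any order we like inside the clusters.

**Auxiliary result 3.** *Consider the RA, or the JRA with all $\varepsilon_J=O(n^{-1/2})$. Let $\psi:[0,1]\to[0,1]$ preserve Lebesgue measure, and let $0<\gamma<1/4$. There are events $\mathcal E_n$, depending only on the sample of $\ell$, such that $\liminf P[\mathcal E_n]>0$ and*
$$E\Big[\frac1n\sum_k\big|m\rho^k/n-c^k-\psi(V^k)\big|\ \Big|\ \mathcal E_n\Big]\le24\gamma+o(1).$$

*Proof.* The rank $R^k$ is uniform, so the limit theorem shows that $G(R^k)$ is tight. By (3.2) and (3.3), $M^k$ is tight as well. Choose $A$ with $P[|M^k|>A]\le\gamma$ for all $n$. By Lusin's theorem, choose a continuous $g$ on $[0,1]$ that equals $\psi$ outside a set of measure at most $\gamma$. Put $L=(A+1)/\gamma$ and
$$\mathcal E_n=\big\{|G(r)-Lg(u_r)|\le1\text{ whenever }u_r\in[\gamma,1-\gamma]\big\}.$$
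Full support and the portmanteau theorem give $\liminf P[\mathcal E_n]>0$.

Write $\Psi^k=\psi(V^k)$. Call row $k$ *good* if
$$|M^k|\le A,\qquad u_{R^k}\in[\gamma,1-\gamma],\qquad|g(u_{R^k})-\Psi^k|\le\gamma,$$
and *bad* otherwise. As $u_{R^k}-V^k\to0$ in probability, a row is bad with probability at most $4\gamma+o(1)$. On $\mathcal E_n$, every good row satisfies $|W^k/L-\Psi^k|\le2\gamma$.

Define $\theta_*^k$ like $\theta^k$, with $\Psi$ in place of $W$. Given $(c^k,\Psi^k)$, the variable $n\theta_*^k/m-1$ is binomial with parameters $n-1$ and $\Psi^k/m$. Hence $E|\theta_*^k-\Psi^k|\to0$.

Let $\Gamma$ count the ordered pairs $k\neq l$ in a common cluster for which one row is bad or $|\Psi^k-\Psi^l|\le4\gamma$. On $\mathcal E_n$, all other pairs in a common cluster are ordered alike by $W$ and $\Psi$. Thus $\frac1n\sum_k|\theta^k-\theta^k_*|\le m\Gamma/n^2$ on $\mathcal E_n$. The count $\Gamma$ is independent of $\mathcal E_n$, and
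$$E\Gamma\le2(4\gamma+o(1))\,n\cdot\frac{2n}m+n^2P[\Omega_n^c]+\frac{8\gamma n^2}m=(24\gamma+o(1))\frac{n^2}m .$$
The error $|\theta_*^k-\Psi^k|$ and the error in Auxiliary result 2 still vanish in mean after conditioning, since $P[\mathcal E_n]$ stays away from zero. The triangle inequality completes the proof. $\square$

**Proof (Theorem 3.1).**

**Step 1: part (a).** Shuffles of Min are uniformly dense in the bivariate copulas [10]. So there is a measure preserving $\psi$ for which the copula $D_\psi$ of $(V,\psi(V))$, with $V$ uniform, satisfies $\|D_\psi-D\|_\infty<\eta/2$.

Apply Auxiliary result 3 to $J_1$ with $\psi$, and to $J_2$ with the identity. The two subtrees are independent, so the intersection $\mathcal E$ of the two events has probability bounded away from zero. For the rest of this step we condition on $\mathcal E$.

Let $(c_t(r),V_t(r))$ belong to the row of rank $r$ at $J_t$, and put
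$$\Delta(r)=\big|c_1(r)+\psi(V_1(r))-c_2(r)-V_2(r)\big| .$$
The average of $\Delta(r)$ over $r$ has mean at most $48\gamma+o(1)$. If $\Delta(r)\le\sqrt\gamma$ and $\sqrt\gamma<V_2(r)<1-\sqrt\gamma$, then the integers $c_1(r)$ and $c_2(r)$ agree. By Markov's inequality, the expected proportion of ranks with $|\psi(V_1(r))-V_2(r)|>\sqrt\gamma$ is therefore at most $50\sqrt\gamma+o(1)$.

The empirical distribution function of the pairs $(V_1(r),\psi(V_1(r)))$ converges uniformly to $D_\psi$. In each subtree $\max_k|\Phi(x_\ell(R^k))-V^k|\to0$ in probability, since these are order statistics of equal rank in two uniform samples. Copulas are 1-Lipschitz in each argument, so
$$E\big[\|H_n-D_\psi\|_\infty\mid\mathcal E\big]\le51\sqrt\gamma+o(1).$$
Choose $\gamma$ with $51\sqrt\gamma<\eta/4$. Then $P[\|H_n-D\|_\infty<\eta\mid\mathcal E]\ge1/2$ for large $n$, which proves (a).

**Step 2: in the MRA, large risks move to the ends of their clusters.** Put $A=128B$. If $r/n\to u\in(0,1)$, then $G(r)$ is asymptotically normal with variance
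$$\sigma(u)^2=\frac{u(1-u)}{\varphi(\Phi^{-1}(u))^2}.$$
Hence $\limsup_n\sup_tP[|G(r)+t|\le A]\le A/\sigma(u)$. Condition on $(R^k,M^k,V^k)$ in (3.3), and use that $R^k/n-V^k\to0$ in probability. Since $\sigma(u)\to\infty$ as $u\to1$, we can fix $p>0$ so small that
$$\limsup_nP\big[|W^k|\le A\mid V^k>1-p\big]\le1/8 .$$

Let $\zeta^k=\frac mn\#\{l\ne k:c^l=c^k,\ |W^l|>A\}$. The rows of the MRA are independent, and $c^k$ is uniform given $V^k$. So (3.2) gives $E[\zeta^k\mid V^k]\le1/128$, and therefore $P[\zeta^k>1/16\mid V^k>1-p]\le1/8$.

If $W^k<-A$, then $\theta^k\le\zeta^k+m/n$. If $W^k>A$, then $\theta^k$ lies within $\zeta^k$ of $\frac mn\#\{l:c^l=c^k\}$, which tends to $1$ in probability. Let $\mathcal O$ be the set of ranks $r$ for which $mr/n$ is within $1/8$ of an integer. Then $|\mathcal O|/n\to1/4$, and Auxiliary result 2 gives
$$P[\rho^k\in\mathcal O,\ V^k>1-p]\ge\tfrac34p-o(1).\tag{3.4}$$

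**Step 3: part (b).** Let $p_r$ be the probability that $\Phi(X_\ell)>1-p$ in the row of rank $r$. On the four-leaf tree it is the same for both subtrees. Since $\Phi(X^k_\ell)-V^k\to0$ in probability, (3.4) yields $\frac1n\sum_{r\in\mathcal O}p_r\ge\frac34p-o(1)$.

The root links rows of equal rank from two independent lists. By the Cauchy–Schwarz inequality, an output row satisfies
$$P[\Phi(X_{\ell_1})>1-p,\ \Phi(X_{\ell_2})>1-p]=\frac1n\sum_rp_r^2\ge\frac{(3p/4)^2}{1/4}-o(1)=\tfrac94p^2-o(1).$$
Both marginals are exactly uniform. Thus $EH_n-\Pi$ is at least $\frac54p^2-o(1)$ at the point $(1-p,1-p)$. $\square$

**Remark 3.2.** If the RA is run independently for each $n$, the second Borel–Cantelli lemma and separability show that almost surely every copula is a limit point of $H_n$. Every copula also occurs for $(X_{\ell_1},X_{\ell_2})$ under some mildly tree dependent law: use the same $S$ in both subtrees, and couple the two copies of $Y$ at will, independently of $S$. For this pair of risks, the output thus wanders through everything that mild tree dependence allows.

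### 3.2 Convergence on caterpillars

**Theorem 3.3.** *Let $\tau$ be a caterpillar, and let $F_J$ be continuous for every branching node $J\ne\varnothing$. Then the RA and the MRA are consistent, whatever the copulas.*

*Proof.* Consider a step at $I$, and assume that the empirical distribution of the rows of each child $J$ converges to $\mu_J$ in probability. We show the same for $I$.

For a leaf child $(I,i)$, the values $x_{I,i}(R^{k,i})$ and $Q_{I,i}(U^{k,i})$ are order statistics of equal rank in two i.i.d. samples from the same law. Both empirical quantile functions converge in measure to $Q_{I,i}$. We may therefore replace the first value by the second. If all children are leaves, the law of large numbers completes the step.

Otherwise, number the only branching child as $J=(I,1)$. For bounded Lipschitz functions $f$ and $g$, consider
$$\frac1n\sum_kf\big(x_J(R^{k,1})\big)\,g^k,\qquad g^k=g\big(Q_{I,2}(U^{k,2}),\dots,Q_{I,N_I}(U^{k,N_I})\big).$$
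Given $x_J$ and all $U^{k,1}$, the $g^k$ are independent with means $\bar g(U^{k,1})$, where $\bar g(v)=E[g^k\mid U^{k,1}=v]$. Replacing $g^k$ by its conditional mean costs $O(n^{-1/2})$ in $L^1$. Replacing $\bar g$ by a continuous function $\tilde g$ on $[0,1]$ costs at most $\|f\|_\infty\|\bar g-\tilde g\|_{L^1}$.

As $F_J$ is continuous, the empirical distribution function of the subtotals at $J$ converges to it uniformly. Hence $U^{k,1}$ and $F_J(s(x_J(R^{k,1})))$ are both uniformly close to $R^{k,1}/n$ in probability. The average with $\tilde g$ therefore converges in probability to
$$\int f(x)\,\tilde g(F_J(s(x)))\,d\mu_J(x)=\int_0^1\Big(\int f\,dK_J(v)\Big)\tilde g(v)\,dv .$$
Let $\tilde g\to\bar g$ in $L^1$. By (2.1), the original average converges to $\int f\otimes g\,d\mu_I$. Such products determine weak convergence, so the step is proved. Induction gives the claim for the RA.

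For the MRA, assume inductively that the law of one row of each child $J$ converges to $\mu_J$. The empirical distribution of $n$ i.i.d. such rows then converges in probability, and the step applies. Taking expectations shows that the law of one row at $I$ converges to $\mu_I$. At the root this gives consistency, because the rows are i.i.d. $\square$

**Corollary 3.4.** *The RA is consistent for all models on $\tau$ with continuous node distributions if and only if $\tau$ is a caterpillar.*

**Remark 3.5.** Continuity cannot be dropped from Theorem 3.3. Take the three-dimensional Gaussian tree of [6] with unit variances, $\rho_{12}=-1$ and $\rho_\varnothing=1$. Then $X_1+X_2=0$, so tree dependence makes $X_1$ and $X_3$ independent. Auxiliary results 2 and 3 hold with $S=0$ and $m=1$, and $\Phi(x_3(r))$ is uniformly close to $r/n$. The conclusion of Theorem 3.1(a) follows for $(X_1,X_3)$. The MRA fails too, since consistency would give the limit $p/4$ in (3.4).

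## 4 Tree dependent sampling with jitter

By Theorem 3.1, jitter of order $n^{-1/2}$ does not remove the failure. We now show that jitter works as soon as it dominates the error accumulated below each node.

**Theorem 4.1.** *Consider any tree, any copulas and any marginals with finite means. Suppose that every branching node $J\ne\varnothing$ satisfies*
$$0<\varepsilon_J\to0,\qquad\delta_n=o(\varepsilon_J),\qquad\varepsilon_{J'}=o(\varepsilon_J)\ \text{ for each child }J'\text{ of }J.$$
*Then the output of the JRA can be coupled with i.i.d. rows $\boldsymbol Y^1,\dots,\boldsymbol Y^n\sim\mu_\varnothing$ so that*
$$E\,\frac1n\sum_k\min\{1,\|\boldsymbol X_\varnothing^k-\boldsymbol Y^k\|_1\}\to0 .$$
*In particular, the JRA is consistent.*

Let $h(J)$ be the length of the longest path from $J$ down to a leaf.

**Corollary 4.2.** *Suppose that $\tau$ is not a caterpillar. For branching $J\ne\varnothing$ let $\varepsilon_J=n^{-1/2}a_n^{h(J)}$ with $a_n\ge0$, and assume that these levels tend to $0$. The JRA is consistent for all models on $\tau$ whose leaves have a moment of order above two if and only if $a_n\to\infty$.*

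*Proof.* If $a_n\to\infty$, Theorem 4.1 applies because $\delta_n=O(n^{-1/2})$. Otherwise $a_n$ is bounded along a subsequence, and Theorem 3.1(a) applies with any $D\ne\Pi$. $\square$

#### Preliminaries

For rows put $d(x,y)=\min\{1,\|x-y\|_1\}$. For lists of $n$ rows, let $\bar d$ be the average of $d$ over the entries. Let $w$ and $\bar w$ be the corresponding transport distances between laws, that is, the least expected distance over all couplings. We choose optimal couplings measurably and enlarge the probability space when necessary.

A *continuous kernel* is a $w$-continuous map $\kappa$ from $[0,1]$ to the laws of rows. Put
$$\|K_J-\kappa\|=\int_0^1w(K_J(v),\kappa(v))\,dv .$$
This can be made arbitrarily small: approximate $K_J$ by a step function and interpolate its jumps by mixtures. If $V$ is uniform, $\rho\in\{1,\dots,n\}$ and $\rho/n-V\to0$ in probability, then uniform continuity of $\kappa$ gives
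$$E\,w\big(K_J(V),\kappa(\rho/n)\big)\to\|K_J-\kappa\|.\tag{4.1}$$
Write $P_n^\kappa=\bigotimes_{r=1}^n\kappa(r/n)$.

Jitter will let us identify all but $o(n)$ keys with those of an exact sample. The remaining rows still shift the ranks of the others, in a way that depends on the data. The next result shows that such shifts are harmless.

**Auxiliary result 4.** *Let $\kappa$ be a continuous kernel, let $z\sim P_n^\kappa$, and let $x$ be a random list. Let $\pi$ be a random strictly increasing map from a set $\mathcal A\subset\{1,\dots,n\}$ into $\{1,\dots,n\}$, with $E(n-|\mathcal A|)=o(n)$. The dependence among $x$, $z$ and $\pi$ is arbitrary. Then*
$$\bar w(\operatorname{law}x,P_n^\kappa)\le E\,\frac1n\sum_{r\in\mathcal A}d\big(x(r),z(\pi(r))\big)+o(1).$$

*Proof.* By Kantorovich–Rubinstein duality it suffices to bound $E\Lambda(x)$, uniformly over all $\Lambda$ that are 1-Lipschitz for $\bar d$ and satisfy $E\Lambda(z)=0$. Such functions have $|\Lambda|\le1$.

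Fix $0<\alpha<1/2$. Let $\mathcal S$ be the set of strictly increasing maps as above whose domain has at least $(1-\alpha)n$ points. Such a map is determined by its domain and its range. Hence $\log|\mathcal S|\le2n\operatorname{Ent}(\alpha)$, where $\operatorname{Ent}(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. The $t$-th points of the domain and of the range both lie in $[t,t+\alpha n]$, so no index is moved by more than $\alpha n$.

Let $z'$ be an independent copy of $z$. For fixed $\chi\in\mathcal S$, define $z^\chi(r)=z(\chi(r))$ on the domain of $\chi$, and $z^\chi(r)=z'(r)$ elsewhere. The entries of $z^\chi$ are independent. Coupling them one by one gives $E\Lambda(z^\chi)\le\omega(\alpha)$, where $\omega$ is the modulus of continuity of $\kappa$.

Changing one entry changes $\Lambda$ by at most $1/n$. By the bounded differences inequality, $\Lambda(z^\chi)-E\Lambda(z^\chi)$ has moment generating function at most $t\mapsto e^{t^2/(8n)}$. The maximal inequality for sub-Gaussian variables (see [4] for both) yields
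$$E\max_{\chi\in\mathcal S}\Lambda(z^\chi)\le\omega(\alpha)+\sqrt{\frac{\log|\mathcal S|}{2n}}\le\omega(\alpha)+\sqrt{\operatorname{Ent}(\alpha)} .$$
Finally,
$$\Lambda(x)\le\max_{\chi\in\mathcal S}\Lambda(z^\chi)+\frac1n\sum_{r\in\mathcal A}d\big(x(r),z(\pi(r))\big)+\alpha+2\cdot\mathbf 1_{\{\pi\notin\mathcal S\}} ,$$
and $P[\pi\notin\mathcal S]\to0$. Take expectations, let $n\to\infty$, and then let $\alpha\to0$. $\square$

**Proof (Theorem 4.1).** We prove two statements from the leaves upwards, the first for branching nodes $I$ and the second for all $J\ne\varnothing$.

- $(\mathrm A_I)$ There are i.i.d. rows $\boldsymbol Y^k\sim\mu_I$ with $s(\boldsymbol Y^k)=S_I^k$ and $E\bar d(\boldsymbol X_I,\boldsymbol Y)\to0$.
- $(\mathrm B_J)$ Every continuous kernel $\kappa$ satisfies $\limsup_n\bar w(\operatorname{law}x_J,P_n^\kappa)\le\|K_J-\kappa\|$.

The coupling in the theorem is $(\mathrm A_\varnothing)$. Consistency then follows from the law of large numbers, applied to bounded Lipschitz test functions.

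**Step 1: $(\mathrm B_J)$ holds at the leaves.** Write the sample as $Q_J(V^k)$, with i.i.d. uniform variables $V^k$ of ranks $\rho^k$. Given the $V^k$, draw $z(\rho^k)\sim\kappa(\rho^k/n)$ independently. Then $z\sim P_n^\kappa$. Since $K_J(v)$ is the point mass at $Q_J(v)$, (4.1) gives the claim.

**Step 2: $(\mathrm B_J)$ for all children of $I$ implies $(\mathrm A_I)$.** Fix $\eta>0$ and continuous kernels with $\|K_{I,i}-\kappa_i\|\le\eta$. Couple each list $x_{I,i}$ with a list $z_i\sim P_n^{\kappa_i}$ at expected distance at most $\eta+o(1)$. Do this independently for each $i$ and independently of the copula sample at $I$.

Given that sample, the entries $z_i(R^{k,i})$ are independent with laws $\kappa_i(R^{k,i}/n)$. Couple each of them optimally with a row $\boldsymbol Y_i^k\sim K_{I,i}(U^{k,i})$, using independent randomisation. By (2.1), the rows $\boldsymbol Y^k=(\boldsymbol Y^k_1,\dots,\boldsymbol Y^k_{N_I})$ are i.i.d. with law $\mu_I$. Their subtotals are $S_I^k$.

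By (4.1), $E\bar d(\boldsymbol X_I,\boldsymbol Y)\le2N_I\eta+o(1)$. Letting $\eta$ tend to zero slowly with $n$ proves $(\mathrm A_I)$.

**Step 3: $(\mathrm A_J)$ implies $(\mathrm B_J)$ for branching $J\neq\varnothing$.** Write $\varepsilon=\varepsilon_J$ and $S^k=S_J^k$. Take the rows $\boldsymbol Y^k$ from $(\mathrm A_J)$. The jitter variables $Z^k$ are independent of $(\boldsymbol X_J,\boldsymbol Y)$. Define
$$\tilde Z^k=\Big(Z^k+\frac{s(\boldsymbol X_J^k)-S^k}{\varepsilon}\Big)\bmod1,\qquad\tilde T^k=S^k+\varepsilon\tilde Z^k .$$
The $\tilde Z^k$ are again i.i.d. uniform and independent of $(\boldsymbol X_J,\boldsymbol Y)$. The value $\tilde T^k$ equals the key $T^k$ unless the reduction modulo $1$ has an effect. Auxiliary result 1 and the assumptions on the jitter levels give
$$P[T^k\ne\tilde T^k]\le e_J/\varepsilon\to0 .$$
Let $\rho^k$ and $\tilde\rho^k$ be the ranks of $T^k$ and $\tilde T^k$. On the rows with $T^k=\tilde T^k$, the map $\pi:\rho^k\mapsto\tilde\rho^k$ is strictly increasing. Its domain $\mathcal A$ satisfies $E(n-|\mathcal A|)=o(n)$.

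Now put
$$V^k=F_J(S^k-)+\tilde Z^k\big(F_J(S^k)-F_J(S^k-)\big).$$
This is the distributional transform, so $V^k$ is uniform and $Q_J(V^k)=S^k$ almost surely [12]. For fixed $t\in\mathbb R$ and $v\in(0,1)$, dominated convergence gives
$$P[S^l+\varepsilon\tilde Z^l\le t+\varepsilon v]\to F_J(t-)+v\big(F_J(t)-F_J(t-)\big)\qquad(\varepsilon\to0).$$
Given $(S^k,\tilde Z^k)=(t,v)$, the variable $\tilde\rho^k-1$ is binomial with $n-1$ trials and the success probability on the left. Hence $\tilde\rho^k/n-V^k\to0$ in probability.

Condition on all pairs $(S^k,\tilde Z^k)$. The ranks $\tilde\rho^k$ are then fixed, and the $\boldsymbol Y^k$ are independent with laws $K_J(V^k)$. Couple each $\boldsymbol Y^k$ optimally with an entry $z(\tilde\rho^k)\sim\kappa(\tilde\rho^k/n)$, using independent randomisation. Then $z\sim P_n^\kappa$. By $(\mathrm A_J)$ and (4.1),
$$E\,\frac1n\sum_{r\in\mathcal A}d\big(x_J(r),z(\pi(r))\big)\le E\bar d(\boldsymbol X_J,\boldsymbol Y)+E\,w\big(K_J(V^1),\kappa(\tilde\rho^1/n)\big)\to\|K_J-\kappa\| .$$
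Auxiliary result 4 now gives $(\mathrm B_J)$. $\square$

## 5 Conclusion

For continuous node distributions and unrestricted copulas, the shape of the tree decides whether sample reordering always produces the tree dependent law. It does on caterpillars. On every other tree there is a model in which the subtotals converge at the usual rate while the simulated dependence between two leaves can approach any copula. The modification of [6] makes the rows independent, but it fails on the four-leaf tree.

Jitter repairs the algorithm for all trees, all copulas and all marginals with finite means, at the cost of one extra uniform variable per row and node. Under a moment of order above two, it suffices for the jitter to outgrow $n^{-1/2}$ arbitrarily slowly, and the order $n^{-1/2}$ itself is not enough.

Our counterexample uses singular copulas, so it does not contradict [2], [6] or [8]. Two of its subtotals are continuous but have no density. We do not know whether the original algorithm can fail when every node distribution has a density.
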